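\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,enumitem,cite}
\allowdisplaybreaks
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{Pr}}
\newcommand{\Ci}{C_{\mathrm{inf}}}

\title{A Sharp Threshold and New Converses for Wiretapped Oblivious Transfer with Negatively Correlated Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study 1-of-2 string oblivious transfer with $1$-privacy between honest-but-curious users over the binary erasure symmetric broadcast channel. Bob's symbol is erased with probability $\epsilon_1$. Eve's symbol is erased with probability $\epsilon_2$ if Bob's is erased, and $\epsilon_3$ otherwise. Pei, Kang and Liu found the capacity for $\epsilon_2\ge\epsilon_3$ and bounded it for $\epsilon_2<\epsilon_3$. We prove three converses for the latter case, valid for arbitrary interactive protocols. First, for $0<\epsilon_2<\epsilon_3$ and $0<\epsilon_1<1$, their upper bound is the capacity if and only if $\epsilon_1\le\epsilon_3/(3\epsilon_3-\epsilon_2)$. Second, for fixed $\frac12\le\epsilon_1<1$ and $0<\epsilon_2<1$, the capacity exceeds their lower bound $(1-\epsilon_1)\epsilon_2$ by an amount of exact order $(\epsilon_3-\epsilon_2)^2$ as $\epsilon_3\downarrow\epsilon_2$, whereas the gap between the known bounds is linear. Third, when Eve is also told Bob's erasure pattern, we determine the capacity for all erasure probabilities. When she is not, the exact capacity above the threshold remains open.
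\end{abstract}

\section{Introduction}

Oblivious transfer (OT) is a basic primitive of secure two-party computation. In 1-of-2 string OT, Alice holds two strings $K_0,K_1$ and Bob holds a bit $\Theta$. Bob should obtain $K_\Theta$ and learn nothing about the other string, and Alice should learn nothing about $\Theta$. A noisy channel makes this possible against computationally unbounded users \cite{CK88}.

Nascimento and Winter \cite{NW08} defined the OT capacity as the largest string length per channel use. Ahlswede and Csisz\'ar \cite{AC13} determined it for the binary erasure channel with honest-but-curious users. In their protocol, Bob names a set of non-erased coordinates and a set of erased coordinates, in an order given by $\Theta$, and Alice encrypts one string with each set. Further two-party converses are due to Rao and Prabhakaran \cite{RP14} and to Tyagi and Watanabe \cite{TW15}. Recent work treats $K$-out-of-$N$ transfer over erasure channels \cite{SC26} and protocols based on reverse reconciliation \cite{KW27}.

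Mishra et al. \cite{M17} added an eavesdropper Eve, who hears the public discussion and observes a second output of the channel. She must learn nothing about $(K_0,K_1,\Theta)$. When no user colludes with her, the requirement is called $1$-privacy. They found the capacity when Bob's and Eve's erasures are independent.

Pei, Kang and Liu \cite{PKL22} allowed arbitrary correlation between the two erasures, in a model called the binary erasure symmetric broadcast channel (BESBC). Their protocol orders Alice's ciphertexts by one secret bit, which hides $\Theta$ from Eve, and it lets Bob's two sets overlap. It attains their upper bound whenever the erasures are nonnegatively correlated. For negatively correlated erasures they gave a lower bound and left the capacity open. We know of no later published improvement of either bound.

Negative correlation has two opposite effects. Eve sees fewer of the bits that Bob receives, which helps to protect the chosen string. She sees more of the bits that Bob misses, and these are needed for the other string. The upper bound of \cite{PKL22} has no term for the secrecy of the unchosen string alone against Eve. In the known protocols, this secrecy can be evaluated by counting the coordinates in Bob's sets. A general protocol has no such sets. Bob's messages may depend on the values that he received, and messages of this kind have recently improved the best known OT rates of other channels \cite{KW27}.

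In this paper, we show how far the bounds of \cite{PKL22} can be improved. We attach to any protocol a fictitious second Bob, who has the opposite choice and produces the same transcript, and we study how the two Bobs' sets of non-erased coordinates overlap. This gives three results for honest-but-curious users with $1$-privacy. First, we characterize the channels on which the upper bound of \cite{PKL22} is the capacity. Second, when Bob's erasure probability is at least $\frac12$ and the negative correlation is weak, we show that their explicit lower bound can be improved by a quadratic term and no more. In this range, with both marginal channels fixed, a little negative correlation lowers the OT capacity, although it raises the secret-key capacity. Third, if Eve also learns Bob's erasure pattern, we prove that their protocol, with the overlap optimized, achieves the capacity of every BESBC.

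\section{System Model}

We use the model of \cite{PKL22}. Alice's strings $K_0,K_1\in\{0,1\}^k$ and Bob's bit $\Theta$ are independent and uniform, and $\bar\Theta=1-\Theta$. Alice and Bob have independent private randomness $M$ and $N$. The BESBC is memoryless, and it gives each of Bob and Eve either Alice's input bit or an erasure. Bob's output is erased with probability $\epsilon_1$. Eve's output is erased with probability $\epsilon_2$ if Bob's is erased, and with probability $\epsilon_3$ otherwise. The erasures do not depend on the input.

We write $X,Y,Z$ for the length-$n$ sequences of Alice, Bob and Eve. Let $\cG$ and $\cT$ be the sets of all coordinates that are not erased at Bob and at Eve, respectively. Thus $Y$ is equivalent to $(\cG,X_\cG)$, and $Z$ to $(\cT,X_\cT)$.

\begin{Def}
A $(k,n)$ protocol uses the channel $n$ times. Before, between and after these uses, Alice and Bob exchange any finite number of messages over a free noiseless public channel. Each message and each channel input is a function of its sender's current knowledge. The transcript of the public channel is $F$. All variables take finitely many values.
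\end{Def}

The users follow the protocol. The final views are
\begin{align}
V_A=(K_0,K_1,M,X,F),\qquad V_B=(\Theta,N,Y,F),\qquad V_E=(Z,F),
\end{align}
and Bob computes an estimate $\hat K_\Theta$ from $V_B$.

\begin{Def}
A rate $R$ is achievable with $1$-privacy if, for all $\tau,\delta>0$ and all large $n$, some $(k,n)$ protocol with $k/n\ge R-\delta$ satisfies
\begin{align}
\Prb[\hat K_\Theta\ne K_\Theta]&\le\tau,\label{c1}\\
I(K_{\bar\Theta};V_B)&\le\tau,\label{c2}\\
I(\Theta;V_A)&\le\tau,\label{c3}\\
I(K_0,K_1,\Theta;V_E)&\le\tau.\label{c4}
\end{align}
The supremum of these rates is the wiretapped OT capacity $C$.
\end{Def}

We call Eve \emph{informed} if her view is $V_E=(Z,\cG,F)$. The corresponding capacity is $\Ci$, and clearly $\Ci\le C$.

Logarithms are to base two, and $d(\cdot\|\cdot)$ is the binary relative entropy. We put
\begin{align}
p=1-\epsilon_1,\qquad a=p\epsilon_3,\qquad b=\epsilon_1\epsilon_2,\qquad \Delta=\epsilon_3-\epsilon_2 .
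\end{align}
The erasures are negatively correlated when $\Delta>0$. The bounds of Pei, Kang and Liu are
\begin{align}
U=\min\Big\{a,\ \epsilon_1,\ \frac{a+b}{2}\Big\},\qquad
L=\begin{cases}\min\big\{\epsilon_1,\ a-\epsilon_1\Delta,\ \frac{a+b}{2}\big\}&\text{if }\epsilon_1\le\frac12,\\ p\epsilon_2&\text{if }\epsilon_1\ge\frac12.\end{cases}
\end{align}
They proved that $C\le U$ always, that $C=U$ if $\epsilon_2\ge\epsilon_3$, and that $C\ge L$ if $\epsilon_2\le\epsilon_3$ \cite[Theorems 1 and 2, Corollary 1]{PKL22}. For $\epsilon_2<\epsilon_3$ we also define
\begin{align}
\epsilon^*=\frac{\epsilon_3}{3\epsilon_3-\epsilon_2},\qquad g^*=\frac{a}{2\epsilon_3-\epsilon_2},\qquad R^*=\epsilon_3g^*=\frac{(1-\epsilon_1)\epsilon_3^2}{2\epsilon_3-\epsilon_2}.
\end{align}
Then $\epsilon^*<\frac12$, and $\epsilon_1\le\epsilon^*$ is equivalent to $\epsilon_1\le g^*$. For every $g$,
\begin{align}
(a-g\Delta)-\frac{a+g\epsilon_2}{2}=\frac{(2\epsilon_3-\epsilon_2)(g^*-g)}{2},\label{cross}
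\end{align}
and both terms on the left equal $R^*$ at $g=g^*$.

\section{Capacity Results for Negatively Correlated Erasures}

\subsection{Main Results}

We begin with an explicit converse. For $0<\epsilon_2<1$, let
\begin{align}
\kappa=\epsilon_2+2\log\Big(1-\epsilon_2+\frac{\epsilon_2}{\sqrt2}\Big),
\end{align}
which is positive because the logarithm is strictly concave.

\begin{Theo}\label{T1}
If $0<\epsilon_2<\epsilon_3$, then
\begin{align}
C\le p\epsilon_2+p\min\left\{\frac{\Delta}{2},\ \frac{\Delta^2+\kappa\, d(\epsilon_3\|\epsilon_2)}{\kappa+2\Delta}\right\}.
\end{align}
\end{Theo}

\begin{IEEEproof}
The proof is in Section \ref{S1}, and the idea is as follows. The second Bob decodes $K_{\bar\Theta}$. On his non-erased coordinates, Eve's erasure probability is only $\epsilon_2$, except where they overlap with those of the real Bob. So a rate well above $p\epsilon_2$ needs a large overlap. We show that each overlapping coordinate costs at least $\kappa$ bits of joint secrecy for the two strings, whatever the protocol does.
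\end{IEEEproof}

The second converse locates the point at which the upper bound $U$ stops being tight.

\begin{Theo}\label{T2}
If $0<\epsilon_2<\epsilon_3$ and $\epsilon^*<\epsilon_1<1$, then $C<U$.
\end{Theo}

\begin{IEEEproof}
The proof is in Section \ref{S2}. At rate $(a+b)/2$, the two strings exhaust Eve's uncertainty about $X$. We show that the two Bobs must then receive almost every coordinate between them. This is not immediate, since the transcript could reveal to the pair a bit that neither of them received. We exclude that possibility by resampling a few such bits and comparing entropies. The overlap is then as small as it can be, and it is too small to protect $K_{\bar\Theta}$.
\end{IEEEproof}

The next theorem supplies the achievable rates that we compare with these converses.

\begin{Theo}\label{T3}
If $\epsilon_2<\epsilon_3$, then $C\ge\Ci\ge\min\{U,R^*\}$.
\end{Theo}

\begin{IEEEproof}
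The proof is in Section \ref{S3}. The protocol is essentially that of \cite{PKL22}. The rate $R^*$ is a value of the objective function in \cite[Appendix B]{PKL22}, where only corner points are evaluated. We give a direct proof because we also need security against an informed Eve.
\end{IEEEproof}

The following two consequences are proved in Appendix \ref{AC}.

\begin{Cor}\label{C1}
Let $0<\epsilon_1<1$. Then $C=U$ if $\epsilon_2\ge\epsilon_3$ or $\epsilon_2=0$. In the remaining case $0<\epsilon_2<\epsilon_3$,
\begin{align}
L=C=U\quad\text{if }\epsilon_1\le\epsilon^*,\qquad\qquad L<R^*\le C<U\quad\text{if }\epsilon_1>\epsilon^*.
\end{align}
\end{Cor}

\begin{Cor}\label{C2}
Let $\frac12\le\epsilon_1<1$. If $0<\epsilon_2<\epsilon_3$, then
\begin{align}
\frac{p\Delta^2}{\epsilon_2+2\Delta}\ \le\ C-L\ \le\ \frac{p\big(\Delta^2+\kappa\, d(\epsilon_3\|\epsilon_2)\big)}{\kappa+2\Delta}.\label{sand}
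\end{align}
For fixed $\epsilon_1$ and $\epsilon_2$, both sides are of order $\Delta^2$ as $\Delta\downarrow0$. If instead $\epsilon_1$ and Eve's marginal erasure probability $\epsilon=a+b\in(0,1)$ are fixed, then
\begin{align}
C=\begin{cases}p\epsilon-p\epsilon_1|\Delta|&\text{if }\Delta\le0,\\ p\epsilon-p^2\Delta+O(\Delta^2)&\text{as }\Delta\downarrow0.\end{cases}\label{kink}
\end{align}
Hence independent erasures are a strict local maximizer of $C$ among the channels with these marginals.
\end{Cor}

\begin{Remark}
\normalfont These results compare with \cite{PKL22} as follows.
\begin{enumerate}
\item The equality $L=U$ for $\epsilon_1\le\epsilon^*$ follows from the formulas of \cite{PKL22}, although it is not noted there. The new part of Corollary \ref{C1} is that no protocol extends this region.
\item For $\frac12\le\epsilon_1<1$, the gap $U-L$ is of order $\Delta$. By (\ref{sand}), its whole first-order term is slack in the upper bound.
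\item In (\ref{kink}), the secret-key capacity $a=p\epsilon+p\epsilon_1\Delta$ increases with $\Delta$. So does $U$ near $\Delta=0$ when $\epsilon_1>\frac12$. For small $\Delta>0$, the OT capacity moves in the opposite direction.
\end{enumerate}
\end{Remark}

\subsection{Tools for the Converses}\label{S0}

Here $0<\epsilon_2<\epsilon_3$. Fix an achievable rate $R$ and a sequence of protocols with $k/n\to R$ and $\tau\to0$. We write $x\lesssim y$ for $x\le y+o(n)$.

We may assume that Alice sends an i.i.d. uniform sequence $X$ before any discussion. Indeed, when the original protocol calls for the $i$-th channel input $\tilde X_i$, she can announce $\tilde X_i\oplus X_i$, from which Bob and Eve obtain their original outputs. These announcements are uniform and independent of the simulated execution. Each new view is equivalent to the old view together with the announcements. So (\ref{c1})--(\ref{c4}) are unchanged, also for an informed Eve. Put
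\begin{align}
A=(K_0,K_1,M,X),\qquad B=(\Theta,N,Y).
\end{align}
Every public message is now a function of the earlier messages and one of $A,B$.

The first inequality below is the usual monotonicity under public discussion, as in \cite{Mau93}. The second applies it to a set that may depend on the entire execution.

\begin{Lem}\label{Lmono}
For any random variable $W$ and any random set $\cW\subseteq\{1,\dots,n\}$ jointly distributed with $(A,B)$,
\begin{align}
I(A;B|W,F)&\le I(A;B|W),\label{mono}\\
I(X;B|\cW,X_\cW,F)&\le\E|\cG\setminus\cW|+I(A;\cW|B).\label{set}
\end{align}
\end{Lem}

\begin{IEEEproof}
If Alice sends the $j$-th message $F_j$, then
\begin{align*}
I(A;B|W,F^{j-1})=I(A,F_j;B|W,F^{j-1})\ge I(A;B|W,F^{j}).
\end{align*}
Bob's messages are treated in the same way, which proves (\ref{mono}). Next,
\begin{align*}
H(A|\cW,X_\cW)&\le H(K_0,K_1,M)+n-\E|\cW|=H(A)-\E|\cW|,\\
H(A|B,\cW,X_\cW)&=H(A|B)-I(A;\cW|B)-H(X_\cW|B,\cW)\\
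&\ge H(A)-\E|\cG|-I(A;\cW|B)-\E|\cW\setminus\cG|.
\end{align*}
Subtracting and using (\ref{mono}) gives (\ref{set}).
\end{IEEEproof}

We will also use Shearer's inequality \cite{CGFS86} in the following form. If $\cJ$ contains each index of a random vector $V$ with probability $\theta$ and is independent of $V$, then
\begin{align}
H(V_\cJ|\cJ)\ge\theta H(V),\qquad\text{equivalently}\qquad H(V|V_\cJ,\cJ)\le(1-\theta)H(V).\label{shear}
\end{align}
It follows by averaging $H(V_J)\ge\sum_{i\in J}H(V_i|V^{i-1})$ over the values $J$ of $\cJ$.

\emph{The second Bob.} The construction is a symmetric version of the conditional copy used in proving information inequalities \cite{ZY98}. Given $(A,F)$, let $q=\Prb[\Theta=0|A,F]$. Let $(\Theta,\Theta')$ equal each of $(0,1)$ and $(1,0)$ with probability $\min\{q,1-q\}$. With the remaining probability $|2q-1|$, let both bits equal the more likely value of $\Theta$. Then draw $B$ and $B'$ independently from the conditional law of Bob's data given $(A,F)$ and his bit, using the bits $\Theta$ and $\Theta'$, respectively.

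The law of $(A,F,B,B')$ is symmetric in $B$ and $B'$. Both $(A,B,F)$ and $(A,B',F)$ have the law of a real execution, so Lemma \ref{Lmono} applies to $B'$ too. Let $\cG'$ be the set of non-erased coordinates in $B'$.

\emph{A reference eavesdropper.} Let $\cT^\circ$ contain each coordinate with probability $1-\epsilon_2$, independently of the other coordinates and of $(A,B,B')$. Put $Z^\circ=(\cT^\circ,X_{\cT^\circ})$. We generate Eve's set $\cT$ from $\cT^\circ$ by deleting each element of $\cT^\circ\cap\cG$ independently with probability $\Delta/(1-\epsilon_2)$. This gives $Z$ its correct joint law with $(A,B)$. By (\ref{mono}),
\begin{align}
I(X;B|Z,F)\le na,\qquad I(X;B|Z^\circ,F)\le np\epsilon_2.\label{sk}
\end{align}
Also by (\ref{mono}), $I(A;B'|X,F)\le I(A;B'|X)=0$. Given $(A,F,\Theta')$, the copy $B'$ is independent of $(B,\cT,\cT^\circ)$. Therefore
\begin{align}
I(B';A,B,\cT,\cT^\circ|X,F)\le H(\Theta')\le1.\label{onebit}
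\end{align}
Given $B$, the observations $Z$ and $Z^\circ$ differ only through independent erasures of bits already in $B$. So we may define
\begin{align}
D=I(X;B'|B,Z,F)=I(X;B'|B,Z^\circ,F)=I(X;B|B',Z^\circ,F),\label{defD}
\end{align}
where the last equality is by symmetry.

\begin{Lem}\label{Lrate}
Let $\Omega=Z$, or let $\Omega=(Z,\cG)$ if the protocols are secure against an informed Eve. Then
\begin{align}
k&\lesssim I(X;B'|\Omega,F),\label{r1}\\
2k&\lesssim I(X;B,B'|\Omega,F)=I(X;B|\Omega,F)+D.\label{r2}
\end{align}
\end{Lem}

\begin{IEEEproof}
By (\ref{c3}) and Pinsker's inequality, $\Prb[\Theta'=\Theta]=\E|2q-1|\le\sqrt{2\tau\ln2}$. With (\ref{c1}), this shows that $(B',F)$ determines $K_{\bar\Theta}$, and that $(B,B',F)$ determines $(K_0,K_1)$, with vanishing error probability. By (\ref{c4}) and Fano's inequality,
\begin{align*}
k&\lesssim I(K_{\bar\Theta};B'|\Omega,F)\le I(X;B'|\Omega,F)+I(K_{\bar\Theta};B'|X,\Omega,F),\\
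2k&\lesssim I(A;B,B'|\Omega,F)=I(X;B,B'|\Omega,F)+I(A;B|X,\Omega,F)+I(A;B'|B,X,\Omega,F).
\end{align*}
The last term of each line is at most $1$ by (\ref{onebit}), and $I(A;B|X,\Omega,F)=0$ by (\ref{mono}). The equality in (\ref{r2}) is the chain rule.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{T1}}\label{S1}

Let $c=\E|\cG\cap\cG'|$. We first bound the length of the unchosen string:
\begin{align}
k\overset{(a)}{\lesssim}\E|\cG'\setminus\cT|+I(A;\cT|B')\overset{(b)}{\le}np\epsilon_2+\Delta c+np\,d(\epsilon_3\|\epsilon_2),\label{fake}
\end{align}
where (a) is (\ref{r1}) followed by (\ref{set}) for $B'$ and $\cW=\cT$. For (b), Eve misses a coordinate with probability $\epsilon_3$ inside $\cG$ and $\epsilon_2$ outside it. Moreover, $I(A,B,B';\cT)$ is at most the average divergence of the law of $\cT$ given $(A,B,B')$ from the law of $\cT^\circ$, which is $np\,d(\epsilon_3\|\epsilon_2)$.

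Next we show that the overlap reduces $D$. Fix $0\le e\le\epsilon_2$. Form $\cW$ by adding to $\cT^\circ$ each missing element of $\cG\cap\cG'$ independently with probability $1-e/\epsilon_2$. Thus $\cW$ misses a coordinate with probability $e$ inside $\cG\cap\cG'$ and $\epsilon_2$ elsewhere. Put
\begin{align*}
Z^+=(\cW,X_\cW),\qquad Z^-=(\cT^\circ\setminus\cG',X_{\cT^\circ\setminus\cG'}),\qquad\cW'=\cW\cap\cG'.
\end{align*}
Comparing the conditional laws of $\cW$ and $\cW'$ with those of $\cT^\circ$ and $\cT^\circ\cap\cG'$, as above, gives
\begin{align}
I(A;\cW|B)\le c\,d(e\|\epsilon_2),\qquad I(X,B;\cW'|B',Z^-,F)\le c\,d(e\|\epsilon_2).\label{tilt}
\end{align}
Both bounds are proportional to $c$, because only the overlap has been changed. We now have
\begin{align}
D&\overset{(a)}{=}I(X;B|B',Z^-,F)\nonumber\\
&\overset{(b)}{\le}I(X;\cW'|B',Z^-,F)+I(X;B|B',Z^+,F)\nonumber\\
&\overset{(c)}{\le}I(X;\cW'|B',Z^-,F)+I(X;B|Z^+,F)+I(B';B|X,\cW,F)\nonumber\\
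&\overset{(d)}{\le}I(X,B;\cW'|B',Z^-,F)+I(X;B|Z^+,F)+1\nonumber\\
&\overset{(e)}{\le}np\epsilon_2-c\big[\epsilon_2-e-2d(e\|\epsilon_2)\big]+1,
\end{align}
where
\begin{enumerate}[label=(\alph*)]
\item follows from (\ref{defD}), since $B'$ contains $X_{\cG'}$ and, given $B'$, the set $\cT^\circ\cap\cG'$ is independent of $(X,B,Z^-,F)$;
\item expands $I(X;B,\cW'|B',Z^-,F)$ and uses that $(Z^-,\cW')$ is equivalent to $Z^+$ given $B'$;
\item bounds the second term by $I(X,B';B|Z^+,F)$;
\item holds because
\begin{align*}
I(B';B|X,\cW,F)\le I(B';B|X,F)+I(\cW;B|X,B',F)\le1+I(\cW';B|X,B',Z^-,F),
\end{align*}
by (\ref{onebit}) and because $\cW\setminus\cG'=\cT^\circ\setminus\cG'$ is independent of $(X,B,F)$ given $B'$;
\item follows from (\ref{set}), (\ref{tilt}) and $\E|\cG\setminus\cW|=np\epsilon_2-(\epsilon_2-e)c$.
\end{enumerate}
For $e=(\epsilon_2/\sqrt2)/(1-\epsilon_2+\epsilon_2/\sqrt2)$, the bracket equals $\kappa$. So (\ref{r2}) and (\ref{sk}) give
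\begin{align}
2k\lesssim np(2\epsilon_2+\Delta)-\kappa c.\label{joint}
\end{align}
Dropping $\kappa c$ gives the first bound of the theorem. Adding $\kappa$ times (\ref{fake}) to $\Delta$ times (\ref{joint}) eliminates $c$:
\begin{align}
(\kappa+2\Delta)k\lesssim np\big[(\kappa+2\Delta)\epsilon_2+\Delta^2+\kappa\, d(\epsilon_3\|\epsilon_2)\big].
\end{align}
This is the second bound.

\subsection{Proof of Theorem \ref{T2}}\label{S2}

Suppose that $C=U$. Theorem \ref{T1} gives $C<a$. Since $\epsilon_1>g^*$, we have $a<\epsilon_1(2\epsilon_3-\epsilon_2)$, and so $(a+b)/2<\epsilon_1$. Hence $C=(a+b)/2$, and we can take a sequence of protocols with $\tau\to0$ and $2k/n\to a+b$. As $H(X|Z)=n(a+b)$, inequality (\ref{r2}) reads
\begin{align*}
n(a+b)\lesssim n(a+b)-I(X;F|Z)-H(X|B,B',Z,F).
\end{align*}
Therefore
\begin{align}
I(X;F|Z)=o(n),\qquad H(X|B,B',Z,F)=o(n).\label{tight}
\end{align}

We need two lemmas, which are proved in Appendix \ref{AA}. The first strengthens the first relation in (\ref{tight}).

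\begin{Lem}\label{Lquiet}
Let $0<\epsilon_2<\epsilon_3$ and $0<\epsilon_1<1$. If $I(X;F|Z)=o(n)$, then $I(X;F|B)=o(n)$ and $I(X;F,\cT)=o(n)$.
\end{Lem}

The second says that a sparse sample of Bob's erasure pattern reveals little more about $X$ than Eve's pattern does. Fix $0<\delta<1$. Let $\cJ$ contain each coordinate with probability $\delta$, independently of everything else, and put $\Xi=(\cJ,\cJ\cap\cG)$ and $\Xi'=(\cJ,\cJ\cap\cG')$.

\begin{Lem}\label{Lsample}
If $\Delta>0$, then $I(X;\Xi|F)\le I(X;\cT|F)+n\delta^2/(2\Delta^2\ln2)$.
\end{Lem}

By Lemma \ref{Lquiet} and symmetry,
\begin{align}
H(X|B,F)=H(X|B',F)=n\epsilon_1-o(n),\qquad I(X;F)+I(X;\cT|F)=o(n).\label{quiet}
\end{align}

\emph{Almost every coordinate is received by one of the two Bobs}: Let $\cO$ be the complement of $\cG\cup\cG'$, and let $u=\E|\cO|$. We show that $u=o(n)$. Obtain $\hat X$ from $X$ by replacing the bits in $\cJ\cap\cO$ with fresh uniform bits. For any random variable $W$,
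\begin{align}
I(B;B'|F)=I(B;B'|W,F)+H(W|F)-H(W|B,F)-H(W|B',F)+H(W|B,B',F).
\end{align}
We take $W=X$ and use (\ref{onebit}) and (\ref{quiet}). We then take $W=\hat X$, which agrees with $X$ on $\cG\cup\cG'$, so that $H(\hat X|B,F)$ and $H(\hat X|B',F)$ are at most $n\epsilon_1$. This gives
\begin{align*}
I(B;B'|F)&\lesssim n-2n\epsilon_1+H(X|B,B',F),\\
I(B;B'|F)&\ge H(\hat X|F)-2n\epsilon_1+H(\hat X|B,B',F),
\end{align*}
and therefore
\begin{align}
H(\hat X|B,B',F)-H(X|B,B',F)\lesssim n-H(\hat X|F).\label{compare}
\end{align}

For the left side of (\ref{compare}), condition on $\cJ$ and apply (\ref{shear}) to $X_\cO$ given $(B,B',F)$:
\begin{align*}
H(\hat X|B,B',F)\ge\delta u+(1-\delta)H(X|B,B',F).
\end{align*}
Given $(B,B',F)$, the set $\cT$ is independent of $X$, and $\E|\cT\cap\cO|=(1-\epsilon_2)u$. So (\ref{tight}) implies $H(X|B,B',F)\lesssim(1-\epsilon_2)u$. The left side of (\ref{compare}) is thus at least $\delta\epsilon_2u-o(n)$.

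For the right side,
\begin{align}
n-H(\hat X|F)\overset{(a)}{\le}I(X;F)+I(X;\Xi,\Xi'|F)\overset{(b)}{\le}I(X;F)+2I(X;\Xi|F)+1\overset{(c)}{\lesssim}\frac{n\delta^2}{\Delta^2\ln2},
\end{align}
where
\begin{enumerate}[label=(\alph*)]
\item holds since $H(\hat X|F)\ge H(\hat X|F,\Xi,\Xi')\ge H(X|F,\Xi,\Xi')$: the pair $(\Xi,\Xi')$ fixes $\cJ\cap\cO$, and making a fixed set of bits uniform and independent cannot lower the entropy;
\item holds by symmetry, (\ref{onebit}) and $I(X;\Xi'|\Xi,F)\le I(X;\Xi'|F)+I(\Xi;\Xi'|X,\cJ,F)$;
\item follows from Lemma \ref{Lsample} and (\ref{quiet}).
\end{enumerate}
We conclude that $\limsup u/n\le\delta/(\epsilon_2\Delta^2\ln2)$. Since $u$ does not depend on $\delta$, we get $u=o(n)$.

\emph{The unchosen string is too short}: We have $\E|\cG\setminus\cG'|=n\epsilon_1-u$, and hence $\E|\cT\setminus\cG'|=n\epsilon_1(1-\epsilon_3)+\Delta u$. Also $I(X;\cT|B',F)\le I(X;\cT|F)+1=o(n)$, by (\ref{onebit}) and (\ref{quiet}). Now (\ref{r1}) and (\ref{quiet}) give
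\begin{align}
k&\lesssim H(X|Z,F)-H(X|B',F)+I(X;\cT|B',F)+H(X_\cT|\cT,B',F)\nonumber\\
&\lesssim n(a+b)-n\epsilon_1+\E|\cT\setminus\cG'|\nonumber\\
&\lesssim n(a-\epsilon_1\Delta).
\end{align}
Thus $(a+b)/2\le a-\epsilon_1\Delta$. By (\ref{cross}) with $g=\epsilon_1$, this means $\epsilon_1\le g^*$, a contradiction.

\subsection{Proof of Theorem \ref{T3}}\label{S3}

We describe the protocol for either sign of $\Delta$. Let $0<g\le\min\{p,\epsilon_1\}$ and
\begin{align}
r(g)=\min\Big\{g,\ a,\ a-g\Delta,\ \frac{a+g\epsilon_2}{2}\Big\}.
\end{align}
Given $0<R<r(g)$, choose $\alpha>0$ with $R<(1-\alpha)r(g)$, and let $k=\lfloor nR\rfloor$.

Alice sends an i.i.d. uniform sequence $X$. Bob uniformly picks disjoint sets $\cL_\alpha,\cL_c,\cL_g\subseteq\cG$ and a set $\cL_b$ of erased coordinates, with
\begin{align}
|\cL_\alpha|=\lfloor\alpha pn/2\rfloor,\qquad|\cL_c|=\lfloor(1-\alpha)(p-g)n\rfloor,\qquad|\cL_g|=|\cL_b|=\lfloor(1-\alpha)gn\rfloor.
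\end{align}
He aborts if this is impossible. Let $S$ be the parity of $X_{\cL_\alpha}$. Bob sets $\cL_{\Theta\oplus S}=\cL_g$ and $\cL_{\bar\Theta\oplus S}=\cL_b$, and he announces $(\cL_\alpha,\cL_c,\cL_0,\cL_1)$.

Alice computes $S$ and draws independent uniform binary $k\times n$ matrices $\Phi_0,\Phi_1$. For $j=0,1$, she sets the bits of $X$ outside $\cL_c\cup\cL_j$ to zero and multiplies by $\Phi_j$ to get a key $\Psi_j$. She announces $\Phi_j$ and $K_{j\oplus S}\oplus\Psi_j$.

\begin{Lem}\label{Lach}
This protocol satisfies (\ref{c1})--(\ref{c4}) with $\tau\to0$, even if Eve is informed. Hence $\Ci\ge r(g)$.
\end{Lem}

The proof of Lemma \ref{Lach} is in Appendix \ref{AB}. Now let $\epsilon_2<\epsilon_3$ and assume $U>0$, since otherwise there is nothing to prove. Note that $g^*\le p$. If $\epsilon_1\le g^*$, then (\ref{cross}) gives $r(\epsilon_1)=U$. If $\epsilon_1>g^*$, then $g^*$ is admissible and $r(g^*)=R^*$. This proves Theorem \ref{T3}.

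\section{Extension to an Eavesdropper Who Knows Bob's Erasure Pattern}

The secret ordering bit of \cite{PKL22} was introduced so that Bob's erasure pattern need not be hidden from Eve. The following theorem gives the best rate of any protocol that stays secure when the pattern is revealed to her.

\begin{Theo}\label{T4}
For every BESBC, the OT capacity with $1$-privacy, honest-but-curious users and an informed Eve is
\begin{align}
\Ci=\begin{cases}U&\text{if }\epsilon_2\ge\epsilon_3,\\[1mm] \min\Big\{U,\ \dfrac{(1-\epsilon_1)\epsilon_3^2}{2\epsilon_3-\epsilon_2}\Big\}&\text{if }\epsilon_2<\epsilon_3.\end{cases}
\end{align}
\end{Theo}

\begin{IEEEproof}
Since $\Ci\le C\le U$, we may assume $U>0$. For $\epsilon_2<\epsilon_3$, achievability is Theorem \ref{T3}. For $\epsilon_2\ge\epsilon_3$, it follows from Lemma \ref{Lach}, because $r(\epsilon_1)=U$ if $\epsilon_1\le p$, and $r(p)=a\ge U$ otherwise.

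If $\epsilon_2=0<\epsilon_3$, then $R^*=a/2\ge U$. It remains to prove $\Ci\le R^*$ for $0<\epsilon_2<\epsilon_3$. We use the variables of Section \ref{S0} with $\Omega=(Z,\cG)$. Put
\begin{align}
\rho=\frac{\epsilon_3}{\epsilon_2},\qquad\Sigma=H(X_\cG|\cG,Z,F),\qquad\Lambda=I(X;\cG|Z^\circ,F).
\end{align}
The term $\Lambda$ measures the dependence that the discussion creates between Alice's bits and Bob's erasure pattern. We show that whatever it gains for the unchosen string is paid for by a loss in $\Sigma$.

First, (\ref{mono}) gives $I(X;B|Y,Z,F)=I(X;B|Y,Z^\circ,F)=0$. So $I(X;B|\Omega,F)=\Sigma$, and Lemma \ref{Lrate} yields
\begin{align}
2k&\lesssim\Sigma+D,\label{i1}\\
k&\lesssim I(X;B,B'|\Omega,F)-I(X;B|B',\Omega,F)\le\Sigma+D-H(X_\cG|B',\cG,Z,F).\label{i2}
\end{align}

Second, given $(A,B,B',\cT)$, the set $\cT^\circ$ consists of $\cT$ and of each element of $\cG\setminus\cT$ independently with probability $1-1/\rho$. Given $(\cG,\cT^\circ)$, the set $\cT$ is independent of $(X,B',F)$. By (\ref{shear}), applied to $X_{\cG\setminus\cT}$,
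\begin{align}
H(X_\cG|B',\cG,Z^\circ,F)=H(X_\cG|B',\cG,Z,Z^\circ,F)\le\frac1\rho H(X_\cG|B',\cG,Z,F).\label{i3}
\end{align}
Since $\E|\cT^\circ\setminus\cT|=np\Delta$, the same coupling gives $\Sigma\le H(X_\cG|\cG,Z^\circ,F)+np\Delta$. Hence, by (\ref{sk}),
\begin{align}
\Sigma+\Lambda\le I(X;Y|Z^\circ,F)+np\Delta\le na.\label{i4}
\end{align}

Third, we expand the last expression in (\ref{defD}):
\begin{align}
D&=I(X;\cG|B',Z^\circ,F)+H(X_\cG|B',\cG,Z^\circ,F)+I(X;B|B',Y,Z^\circ,F)\nonumber\\
&\le I(X,B';\cG|Z^\circ,F)+H(X_\cG|B',\cG,Z^\circ,F)+I(X,B';B|Y,Z^\circ,F)\nonumber\\
&\le\Lambda+H(X_\cG|B',\cG,Z^\circ,F)+2,\label{i5}
\end{align}
where the last step uses (\ref{onebit}) twice. From (\ref{i2}), (\ref{i3}) and (\ref{i5}),
\begin{align}
k\lesssim\Sigma-(\rho-1)D+\rho\Lambda.
\end{align}

Finally, we add $\rho-1$ times (\ref{i1}) and use (\ref{i4}):
\begin{align}
(2\rho-1)k\lesssim\rho(\Sigma+\Lambda)\le\rho na.
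\end{align}
Thus $\Ci\le\rho a/(2\rho-1)=R^*$.
\end{IEEEproof}

By Corollary \ref{C1}, revealing Bob's erasure pattern to Eve costs nothing on any channel with $C=U$. In the setting of Corollary \ref{C2}, it costs $O(\Delta^2)$.

\section{Conclusions}

For honest-but-curious users with $1$-privacy, we determined the BESBCs on which the upper bound of Pei, Kang and Liu is the wiretapped OT capacity. For $\frac12\le\epsilon_1<1$ and weak negative correlation, we showed that the best possible improvement of their explicit lower bound is quadratic in $\epsilon_3-\epsilon_2$. We also found the capacity of every BESBC when Eve knows Bob's erasure pattern. When she does not, we have not determined the exact capacity for $0<\epsilon_2<\epsilon_3$ and $\epsilon^*<\epsilon_1<1$, nor the constant in the quadratic term.

\appendices

\section{Proofs of Lemmas \ref{Lquiet} and \ref{Lsample}}\label{AA}

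Let $G_i$ and $T_i$ be the indicators of $i\in\cG$ and $i\in\cT$.

\emph{Proof of Lemma \ref{Lquiet}}: Since $I(X;B|Z)=na$, the chain rule and (\ref{sk}) give
\begin{align}
I(X;F|B,Z)=I(X;F|Z)+I(X;B|Z,F)-I(X;B|Z)\le I(X;F|Z)=o(n).\label{a1}
\end{align}
Given $B$, Eve sees each bit outside $\cG$ with probability $1-\epsilon_2$, independently of $(X,F)$. So (\ref{shear}) gives $H(X|B,Z,F)\le\epsilon_2H(X|B,F)$, while $H(X|B,Z)=\epsilon_2H(X|B)$. Hence $\epsilon_2I(X;F|B)\le I(X;F|B,Z)=o(n)$, which is the first claim.

For the second claim, let $Q_i=(F,(Z_j)_{j\ne i})$. For $\gamma=0,1$, define the signed measure
\begin{align}
\mu_{i,\gamma}=P_{Q_i|X_i=0,G_i=\gamma}-P_{Q_i|X_i=1,G_i=\gamma}.
\end{align}
The bit $X_i$ is uniform and independent of $(G_i,T_i)$, and $T_i$ is independent of $(X_i,Q_i)$ given $G_i$. So, conditioned on any event determined by $(G_i,T_i)$, the laws of $Q_i$ for $X_i=0$ and $X_i=1$ differ by a convex combination of $\mu_{i,0}$ and $\mu_{i,1}$. For the event $T_i=0$, this combination is $(a\mu_{i,1}+b\mu_{i,0})/(a+b)$. For the event $G_i=T_i=0$, it is $\mu_{i,0}$.

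If a uniform bit enters a channel whose two output laws differ by $\mu$, then the mutual information $I$ satisfies
\begin{align}
\frac{\|\mu\|_1^2}{8\ln2}\le I\le\frac{\|\mu\|_1}{2}.\label{js}
\end{align}
The left side is Pinsker's inequality. The right side holds because the channel is a degraded version of an erasure channel with erasure probability $1-\|\mu\|_1/2$.

The bits of $X$ are conditionally independent given $Z$, and also given $(B,Z)$. The triples $(X_i,Y_i,Z_i)$ are independent of one another and of $(\Theta,N)$. Therefore
\begin{align*}
I(X;F|Z)&\ge\sum_iI(X_i;Q_i|Z_i)=(a+b)\sum_iI(X_i;Q_i|T_i=0),\\
I(X;F|B,Z)&\ge\sum_iI(X_i;Q_i|Y_i,Z_i)=b\sum_iI(X_i;Q_i|G_i=T_i=0).
\end{align*}
Both left sides are $o(n)$, and $a,b>0$. By (\ref{js}) and the Cauchy--Schwarz inequality, $\sum_i\|a\mu_{i,1}+b\mu_{i,0}\|_1$ and $\sum_i\|\mu_{i,0}\|_1$ are $o(n)$. Hence so is $\sum_i\|\mu_{i,1}\|_1$. Using (\ref{js}) again,
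\begin{align*}
I(Z;F|\cT)&=\sum_iI(Z_i;F|\cT,Z^{i-1})\le\sum_iI(Z_i;Q_i|T_i)\\
&\le\sum_iI(X_i;Q_i|T_i=1)\le\frac12\sum_i\big(\|\mu_{i,0}\|_1+\|\mu_{i,1}\|_1\big)=o(n).
\end{align*}
As $X$ and $\cT$ are independent, $I(X;F,\cT)=I(Z;F|\cT)+I(X;F|Z)=o(n)$.

\emph{Proof of Lemma \ref{Lsample}}: Regard $\Xi$ as the sequence whose $i$-th entry $\Xi_i$ is $G_i$ if $i\in\cJ$ and an erasure otherwise. Let $Q_i=(F,\Xi^{i-1},T_{i+1}^n)$. The usual telescoping identity \cite{CK11} gives
\begin{align}
I(X;\Xi|F)-I(X;\cT|F)=\sum_i\big[I(X;\Xi_i|Q_i)-I(X;T_i|Q_i)\big].\label{tele}
\end{align}
Given $G_i$, both $\Xi_i$ and $T_i$ are independent of $(X,Q_i)$. Condition on a value of $Q_i$ throughout what follows. Let $\pi=\Prb[G_i=1|X]$ have mean $\bar\pi$ and standard deviation $\sigma$. We may assume $0<\bar\pi<1$, since otherwise both mutual informations vanish. By Jensen's inequality and $\ln(1+x^2)\le x$ for $x\ge0$,
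\begin{align*}
\E\Big[\pi\ln\frac{\pi}{\bar\pi}\Big]\le\bar\pi\ln\Big(1+\frac{\sigma^2}{\bar\pi^2}\Big)\le\sigma.
\end{align*}
The same holds for $1-\pi$, so $I(X;\Xi_i)=\delta I(X;G_i)\le2\delta\sigma/\ln2$. On the other hand, $\Prb[T_i=0|X]=\epsilon_2+\Delta\pi$, and Pinsker's inequality gives $I(X;T_i)\ge2\Delta^2\sigma^2/\ln2$. Since $2\delta\sigma-2\Delta^2\sigma^2\le\delta^2/(2\Delta^2)$, each summand in (\ref{tele}) is at most $\delta^2/(2\Delta^2\ln2)$.

\section{Proof of Lemma \ref{Lach}}\label{AB}

An abort depends only on $|\cG|$, has exponentially small probability, and reveals nothing about $(K_0,K_1,\Theta)$. We condition on no abort. Write $(\Phi_g,\Psi_g)$ and $(\Phi_b,\Psi_b)$ for the matrix and key with indices $\Theta\oplus S$ and $\bar\Theta\oplus S$, respectively. The pair $(\Phi_g,\Phi_b)$ is uniform and independent of $(K_0,K_1,X,B,\cT)$.

\emph{Correctness}: Bob knows $X$ on $\cL_\alpha\cup\cL_c\cup\cL_g$. He computes $S$ and $\Psi_g$, and he recovers $K_\Theta$ from the ciphertext with index $\Theta\oplus S$.

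\emph{Security at Bob}: The columns of $\Phi_b$ indexed by $\cL_b$ have rank $k$ except with probability at most $2^{k-|\cL_b|}$. When they do, $\Psi_b$ is uniform given $(B,\Phi_0,\Phi_1,K_0,K_1)$, and it hides $K_{\bar\Theta}$ perfectly. Thus $I(K_{\bar\Theta};V_B)\le k2^{k-|\cL_b|}\to0$.

\emph{Privacy at Alice}: The law of $\cG$ is invariant under permutations. So $(\cL_\alpha,\cL_c,\cL_g,\cL_b)$ is uniform over the tuples of disjoint sets of the prescribed sizes, and it is independent of $(K_0,K_1,X,\Theta)$. Given $(X,\Theta,\cL_\alpha)$, the bit $\Theta\oplus S$ is fixed, and exchanging $\cL_g$ with $\cL_b$ does not change the law of the tuple. Hence $I(\Theta;V_A)=0$.

\emph{Security and Privacy at Eve}: Let $\Gamma=(\cG,Z,\cL_\alpha,\cL_c,\cL_g,\cL_b,\Phi_g,\Phi_b)$, which is independent of $(K_0,K_1,\Theta)$. The view of an informed Eve is a function of $\Gamma$ and
\begin{align}
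(\Theta\oplus S,\ K_\Theta\oplus\Psi_g,\ K_{\bar\Theta}\oplus\Psi_b).\label{pad}
\end{align}
Given $(\Gamma,K_0,K_1,\Theta)$, the bits of $X$ outside $\cT$ are uniform, and $(S,\Psi_g,\Psi_b)$ is an affine function of them that is determined by $\Gamma$. If this function is onto, then (\ref{pad}) is a one-time-pad encryption.

Let $u_g,u_b,u_{gb}$ count the coordinates outside $\cT$ in $\cL_c\cup\cL_g$, $\cL_c\cup\cL_b$ and $\cL_c\cup\cL_g\cup\cL_b$. Up to $O(1)$, their means are $(1-\alpha)n$ times $a$, $a-g\Delta$ and $a+g\epsilon_2$. By Hoeffding's inequality, there is an $\eta>0$ such that, except with exponentially small probability,
\begin{align*}
u_g\ge k+\eta n,\qquad u_b\ge k+\eta n,\qquad u_{gb}\ge2k+\eta n,\qquad\cL_\alpha\not\subseteq\cT.
\end{align*}
Take row vectors $v,w\in\{0,1\}^k$, not both zero. The linear form $v\Psi_g\oplus w\Psi_b$ has independent uniform coefficients on $u_g$ of the unknown bits if $w=0$, on $u_b$ of them if $v=0$, and on $u_{gb}$ of them otherwise. So the probability that some such form involves no unknown bit is at most
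\begin{align*}
2^{k-u_g}+2^{k-u_b}+2^{2k-u_{gb}}\le3\cdot2^{-\eta n}.
\end{align*}
The parity $S$ involves an unknown bit that neither key uses. Hence the affine function is onto except with an exponentially small probability $\xi$, and $I(K_0,K_1,\Theta;V_E)\le(2k+1)\xi\to0$.

\section{Proofs of Corollaries \ref{C1} and \ref{C2}}\label{AC}

\emph{Proof of Corollary \ref{C1}}: The case $\epsilon_2\ge\epsilon_3$ is \cite[Theorems 1 and 2]{PKL22}. If $\epsilon_2=0<\epsilon_3$, then $R^*=a/2\ge U$, and Theorem \ref{T3} gives $C=U$. Now let $0<\epsilon_2<\epsilon_3$.

If $\epsilon_1\le\epsilon^*$, then $\epsilon_1<\frac12$ and $\epsilon_1\le g^*$. By (\ref{cross}), $a\ge a-\epsilon_1\Delta\ge(a+b)/2$, so $L=U$. Also $R^*=(a+g^*\epsilon_2)/2\ge(a+b)/2\ge U$, so Theorem \ref{T3} gives $C=U$.

If $\epsilon_1>\epsilon^*$, then $g=\min\{p,\epsilon_1\}$ exceeds $g^*$, and $L\le a-g\Delta<a-g^*\Delta=R^*$. Moreover $R^*\le a$, $R^*\le g^*<\epsilon_1$ and $R^*=(a+g^*\epsilon_2)/2\le(a+b)/2$. So $R^*\le U$, and Theorems \ref{T2} and \ref{T3} give $R^*\le C<U$.

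\emph{Proof of Corollary \ref{C2}}: Here $\epsilon_1>\epsilon^*$ and $L=p\epsilon_2$. The left side of (\ref{sand}) equals $R^*-L$, and the right side comes from Theorem \ref{T1}. Since $\kappa$ is positive and continuous for $\epsilon_2\in(0,1)$, and
\begin{align*}
d(\epsilon_3\|\epsilon_2)\le\frac{\Delta^2}{\epsilon_2(1-\epsilon_2)\ln2},
\end{align*}
the right side is $O(\Delta^2)$, uniformly for $\epsilon_2$ in a compact subset of $(0,1)$.

With the marginals fixed, $\epsilon_2=\epsilon-p\Delta$ and $\epsilon_3=\epsilon+\epsilon_1\Delta$. For $\Delta\downarrow0$, this gives $C=p\epsilon_2+O(\Delta^2)=p\epsilon-p^2\Delta+O(\Delta^2)$. For $\Delta\le0$, we have $a\le b\le\epsilon_1$, so $C=U=a=p\epsilon-p\epsilon_1|\Delta|$.

\end{document}
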